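\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,a4wide,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\mN}{\mathcal N}
\newcommand{\mG}{\mathcal G}
\newcommand{\mH}{\mathcal H}
\newcommand{\mV}{\mathcal V}
\newcommand{\mW}{\mathcal W}
\newcommand{\mX}{\mathcal X}
\newcommand{\ba}{\mathbf a}
\newcommand{\bq}{\mathbf q}
\newcommand{\sB}{\mathsf B}
\newcommand{\lpost}{\lambda_{\mathrm{post}}}
\newcommand{\Pp}{\mathbb P_{\mathrm{prior}}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{Bayesian Interpolation of Noisy Data\\ with Deep Nonlinear Networks}
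\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network conditioned to fit noisy labels exactly has no noise model. We prove that a nonlinear network with independent Gaussian weights learns one anyway, provided it is deep enough. Write $L$ for the depth, $N$ for the width, $P$ for the number of examples, and $\lpost=LP/N$ for the effective depth that Hanin and Zlokapa identified in linear networks. In any fixed input dimension, and for every conditional label density with an exponentially decaying envelope, we show that if $\lpost\gg\log^2P$ then the zero noise Bayesian evidence agrees to leading exponential order with the likelihood of the true data generating process. No model can do better. As a consequence, at most sample sizes the interpolating predictive posterior is close to the true conditional law of the label. When depth is proportional to width, it converges with the minimax exponent for H\"older smoothness up to one, with no tuning to the noise, the smoothness, or the intrinsic dimension. For inputs of intrinsic dimension below four, the condition $\lpost\gg\log^2P$ is also necessary for optimal evidence, and the loss of log-evidence per example obeys the scaling law $\log^2P/\lpost$. The results are non-perturbative. They cover shaped leaky ReLU networks, as well as ordinary ReLU networks of logarithmic depth down to widths just above $\sqrt P$.
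\end{abstract}

\section{Introduction}
\subsection{Background}

Neural networks are routinely trained until they reproduce their training labels, noise included. The Bayesian counterpart of this practice is to condition the prior on exact interpolation, which amounts to using a likelihood that denies the existence of noise. We ask how good such a posterior can be, and how the answer depends on depth $L$, width $N$, and dataset size $P$.

Hanin and Zlokapa \cite{HZ23} solved this problem for linear networks. They found that wide networks are governed by the effective depth
\[
\lpost=\frac{LP}{N},
\]
and that as $\lpost$ grows, a prior that knows nothing about the data acquires the evidence and the posterior of the best tuned prior. In this sense depth maximizes evidence. A linear network, however, has only one number to tune, the scale of predictions off the span of the data, and it cannot interpolate more noisy examples than there are input dimensions.

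This article proves a nonlinear form of their principle, in which evidence is maximized over \emph{all} statistical models. We consider the networks
\begin{equation}\label{eq:net}
h^{(0)}(x)=(1,x),\qquad h^{(\ell)}(x)=\phi\big(W^{(\ell)}h^{(\ell-1)}(x)\big)\in\R^N,\qquad f(x)=W^{(L+1)}h^{(L)}(x)\in\R,
\end{equation}
where $\phi$ is a ReLU or a leaky ReLU and the input dimension $N_0$ stays fixed as $P\to\infty$. The labels may be heteroscedastic, skewed, or multimodal. Every function in the support of the prior is continuous, and the likelihood has no noise parameter. Nevertheless, at large effective depth the posterior distribution of $f(x)$ at a new input reproduces the conditional distribution of the label.

\subsection{Relation to Prior Work}

The closest articles extend \cite{HZ23} to the shaped activations of \cite{LNR22}. Hanin and Zlokapa \cite{HZ24} compute evidence and posterior to first order in $\lpost$, at a physics level of rigor. For linear networks they observe that this first order correction makes overfitting more benign. Hanin and Jiang \cite{HJ26} give a rigorous first order expansion in a sequential limit. Both articles assume $P<N_0$. The statistical physics literature at fixed depth \cite{LS21,CKZ23} likewise takes the input dimension to grow with $P$. Our results concern large $\lpost$ and $P\gg N_0$, and are proved directly for finite networks.

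Posterior contraction theorems for deep networks \cite{KK24,CE24} put a noise model in the likelihood. Their proofs find prior mass near the regression function, and such functions receive no weight from a zero noise likelihood.

Interpolation of noise can be harmless in high dimension \cite{BLLT20}. In fixed dimension, standard kernel interpolants are inconsistent \cite{RZ19}, including those of infinitely wide ReLU networks \cite{HHLS23}. Consistency can be restored by building spikes into the kernel or the activation \cite{BRT19,HHLS23}. These constructions use tuned bandwidths or spike heights, and they estimate the conditional mean only.

Finally, random interpolating networks with quantized weights generalize when there is a narrow teacher \cite{BHN24}. With label noise, Harel et al.\ \cite{HHV24} prove that a random interpolating binary threshold classifier overfits in a tempered way. Bounds of tempered type for regression appear in \cite{MW26}. These results control the error of a single sampled network. We study the evidence for real labels, which is a density on $\R^P$, together with the entire predictive distribution.

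\subsection{Overview of Results}

We measure a model by its \emph{evidence gap} $\mG$, the amount per example by which its log-evidence falls short of the true log-likelihood. Theorem \ref{thm:upper} gives the following.
\begin{quote}
\textbf{Takeaway:} If $\lpost\gg\log^2P$, the evidence gap tends to zero. A data-agnostic Gaussian prior with no noise model is then as good as the true data generating process.
\end{quote}
Theorem \ref{thm:lower} is a converse, and the two theorems match for low-dimensional inputs.
\begin{quote}
\textbf{Takeaway:} For inputs of intrinsic dimension less than four, the evidence gap vanishes if and only if $\lpost\gg\log^2P$. For H\"older densities it is of order $\log^2P/\lpost$ over a polynomial range of effective depths.
\end{quote}
Thus width is costly and depth pays for it, with the exchange rate found in linear networks. The threshold itself is larger than in the linear case by the factor $\log^2P$. Theorem \ref{thm:post} and Corollary \ref{cor:minimax} turn the evidence bound into statements about prediction.
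\begin{quote}
\textbf{Takeaway:} At large effective depth, Bayesian interpolation is benign and calibrated. With depth proportional to width, it estimates the conditional density with the minimax exponent.
\end{quote}
We set up the problem in \S\ref{sec:prelim}, state the results in \S\ref{sec:results}, and discuss their limits in \S\ref{sec:disc}. The proofs occupy \S\S\ref{sec:back}--\ref{sec:post-pf}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Setup}

The examples $(x_i,y_i)$, $i\le P$, are independent, with $x_i\sim\mu$ and $y_i\sim p(\cdot\,|\,x_i)$. We write $X=(x_i)$ and $Y=(y_i)$. Throughout we assume that for some constants $d,B>0$:
\begin{enumerate}[label=(D\arabic*)]
\item The measure $\mu$ is supported in the unit ball of $\R^{N_0}$. For $r\le 1$, every ball of radius $r$ has mass at most $Br^d$, and $Br^{-d}$ such balls cover the support.
\item The conditional density satisfies $p(y|x)\le Be^{-|y|/B}$.
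\end{enumerate}
We call $d$ the intrinsic dimension. Any bounded density on the ball, or on a compact $d$-dimensional submanifold of it, satisfies (D1). For $\alpha\in(0,1]$, we call a conditional density \emph{$\alpha$-regular} if it satisfies (D2) for some $B$ and its square root is $\alpha$-H\"older in $(x,y)$. Gaussian noise around an $\alpha$-H\"older function is one example.

Under the prior $\Pp$ all weights are independent, with law $\mN(0,1/N)$ in layers $1,\dots,L$ and $\mN(0,1)$ in the readout. The activation is
\[
\phi(t)=\sqrt{1-\gamma^2}\,t+\gamma|t| .
\]
By homogeneity, $f$ has the same law as with unit variance weights and biases in the first layer and variance $1/N$ thereafter. We fix $A,\psi,\epsilon>0$ and let $P\to\infty$ in one of two regimes:
\begin{align*}
&\textbf{Shaped regime:} &&\gamma=\psi/\sqrt L, && P^{1+7/d}\le N\le P^A, && \log P\le L\le N.\\
&\textbf{ReLU regime:} &&\gamma=1/\sqrt2, && P^{1/2+\epsilon}\le N\le P^A, && \log P\le L\le A\log P.
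\end{align*}
The first uses the shaping of \cite{LNR22,HJ26}. The second is the ordinary ReLU network at He initialization. Its smallest widths leave only slightly more parameters than examples.

The zero noise evidence is
\begin{equation}\label{eq:Z}
Z_\infty(Y|X)=\lim_{\beta\to\infty}\Big(\frac{\beta}{2\pi}\Big)^{P/2}\,\E_{\mathrm{prior}}\exp\Big[-\frac\beta2\sum_{i=1}^P(f(x_i)-y_i)^2\Big].
\end{equation}
By the differentiation theorem for measures, this limit exists for almost every $Y$. It equals the density of the absolutely continuous part of the prior law of $f(X)=(f(x_i))_{i\le P}$. Now insert into the expectation test functions of the weights from a countable convergence-determining class. The same theorem shows that, for almost every $Y$ with $Z_\infty>0$, the posterior at inverse temperature $\beta$ converges weakly to the conditional law of the weights given $f(X)=Y$. This is the zero noise posterior. Where $Z_\infty=0$ we define it to be the prior.

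\subsection{Effective Depth}

The logarithm of the norm of a vector passing through the network performs a random walk with total variance of order $L/N$ \cite{HN20}. Magnifying one direction by a fixed power of $P$ therefore has prior probability $e^{-\Theta(\Lambda)}$, where
\begin{equation}\label{eq:Lambda}
\Lambda:=\frac NL\log^2P=P\cdot\frac{\log^2P}{\lpost}.
\end{equation}
Nearby inputs carry independent noise, so an interpolant has polynomially large slopes. We will see that a bounded number of such magnifications is enough to fit all $P$ labels. This is the origin of the threshold $\lpost\asymp\log^2P$.

\subsection{Optimal Interpolation}\label{sec:opt}

The evidence gap is
\begin{equation}\label{eq:gap}
\mG:=\frac1P\log\frac{\prod_{i=1}^Pp(y_i|x_i)}{Z_\infty(Y|X)} .
\end{equation}
Since $Z_\infty$ integrates to at most one, Markov's inequality gives $\mG\ge-P^{-1}\log P$ with probability at least $1-1/P$. The same bound holds for any other model in place of the network. Hence $\mG\to0$ means that the evidence is asymptotically as large as it can be.

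Here is how a noiseless model can achieve this. Suppose that
\[
f(x)\approx\Gamma\big(x,\{M\,e_1\cdot x\}\big),
\]
where $\Gamma(x,\cdot)$ is the quantile function of $p(\cdot|x)$, braces denote the fractional part, and $M$ is a large power of $P$. If the inputs are perturbed independently on a scale much larger than $1/M$, the fractional parts become independent and nearly uniform. The outputs then become independent samples from $p(\cdot|x_i)$. Such an $f$ is computed by a small network.

The perturbations are supplied by the prior itself. In an overparameterized network, one can mimic a tiny displacement of each training input separately by a change of weights that barely affects their Gaussian density. The main work is to show that a network of width $N$ imitates the small network with probability $e^{-O(\Lambda)}$, up to a factor depending on the size of the small network.

\section{Main Results}\label{sec:results}

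All results assume (D1), (D2), and one of the two regimes. ``With high probability'' means with probability tending to one as $P\to\infty$.

\subsection{Model Evidence}

\begin{theorem}[Depth Maximizes Evidence over All Models]\label{thm:upper}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $\lpost/\log^2P\to\infty$, then $\mG\to0$ in probability.
\item If $p$ is $\alpha$-regular, then for each $\delta>0$ there is $C>0$ such that with high probability
\begin{equation}\label{eq:rate}
\mG\le C\,\frac{\log^2P}{\lpost}+P^\delta\Big(P^{-\frac{2\alpha}{2\alpha+d+1}}+N^{-\frac{2\alpha}{d+1}}\Big).
\end{equation}
\end{enumerate}
\end{theorem}
In the shaped regime $N\ge P$, so the last term can be dropped.

\subsection{Scaling Law for the Evidence}

\begin{theorem}[Effective Depth Is Necessary]\label{thm:lower}
For each $\delta\in(0,4/d)$ there is $c>0$ such that with high probability
\[
\mG\ge c\,\min\Big\{\frac{\log^2P}{\lpost},\;P^{\frac4d-1-\delta}\Big\}.
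\]
\end{theorem}

For $d<4$ and small $\delta$, the second entry of the minimum grows polynomially. Comparing the two theorems gives the following.

\begin{corollary}[Sharp Threshold and Scaling Law]\label{cor:sharp}
Let $d<4$. Then $\mG\to0$ in probability if and only if $\lpost/\log^2P\to\infty$. If $p$ is also $\alpha$-regular, there are $b,c,C>0$ such that, whenever $P^{-b}\le\lpost\le P^b$, with high probability
\[
c\,\frac{\log^2P}{\lpost}\le\mG\le C\,\frac{\log^2P}{\lpost}.
\]
\end{corollary}
The ambient dimension is arbitrary here. For ordinary ReLU networks of depth $\lceil\log P\rceil$, the threshold reads $N=o(P/\log P)$.

\subsection{Predictive Posterior and Benign Overfitting}

Keep the architecture fixed, and for $n\le P$ condition on interpolating the first $n$ examples. Let $\hat p_n(\cdot|x)$ be the density of the absolutely continuous part of the posterior law of $f(x)$. The squared Hellinger distance of this law from the truth, averaged over a fresh input, is
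\[
\rho_n:=1-\iint\sqrt{p(y|x)\,\hat p_n(y|x)}\;dy\,\mu(dx).
\]

\begin{theorem}[Interpolating Posteriors Learn the Noise]\label{thm:post}
Suppose $\lpost/\log^2P\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item The average $\frac1P\sum_{n<P}\rho_n$ tends to zero in probability. If $p$ is $\alpha$-regular, it is with high probability at most the right side of \eqref{eq:rate}.
\item Suppose $|y|\le B$ almost surely, and let $\bar f_n$ be the posterior mean of the network output clipped to $[-B,B]$. With high probability every $\bar f_n$ interpolates its $n$ training examples, and
\[
\int\big(\bar f_n(x)-\E[y|x]\big)^2\mu(dx)\le8B^2\rho_n .
\]
\item Let $f$ be one sample from the posterior given all $P$ examples. For every bounded measurable $\varphi$, we have $\int\varphi(x,f(x))\,\mu(dx)\to\E\,\varphi(x,y)$ in probability.
\end{enumerate}
\end{theorem}

By (a) and (b), the posterior mean overfits benignly at all but $o(P)$ of the sample sizes $n\le P$. Part (c) is a form of the distributional generalization observed empirically by Nakkiran and Bansal \cite{NB20}.

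\begin{corollary}[Optimal Learning at Proportional Depth]\label{cor:minimax}
In the shaped regime, suppose $L/N$ is bounded away from zero. If $p$ is $\alpha$-regular, then for each $\delta>0$, with high probability,
\[
\frac1P\sum_{n<P}\rho_n\le P^{-\frac{2\alpha}{2\alpha+d+1}+\delta}.
\]
\end{corollary}
This follows from Theorem \ref{thm:post}(a) because $\lpost\asymp P$. The exponent is the minimax one for conditional density estimation with $d$-dimensional inputs; see \cite{Efr07,BFR23}. The single choice $L=N=P^8$ attains it for all $d\ge1$ and all $\alpha\le1$.

\section{Discussion}\label{sec:disc}

Effective depth was discovered as the parameter that lets a linear network tune one variance. We have shown that in a nonlinear network the same parameter decides whether an arbitrary noise distribution can be accounted for, and that this determines the evidence up to constants when $d<4$.

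Several limitations remain. For $d\ge4$ our lower bound does not match the upper bound, so there we prove only that $\lpost\gg\log^2P$ is sufficient. Theorem \ref{thm:post}(a) is an average over sample sizes and leaves open whether exceptional sizes exist. The rates cover $\alpha\le1$ and lose a factor $P^\delta$. Lastly, we bound the evidence by exhibiting one family of networks with enough prior mass. We do not claim that typical posterior samples resemble these networks, or that they can be found efficiently.

\section{Background for the Proofs}\label{sec:back}

All statements are for large $P$, and $C,c$ denote positive constants that may depend on any fixed parameter. We use an integer $D\ge2$ and the scales
\[
\Delta=P^{-2/d}/\log P,\qquad \sigma=P^{-k},\qquad \tau=P^K .
\]
The constants are chosen in the order $k$, $D$, $K$. By (D1) and a union bound, with high probability the inputs are $\Delta$-separated.

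We write $a\lesssim b$ if $a\le P^jb$ for an exponent $j$ that \emph{does not depend on $K$}. Thus $N,L,1/\gamma,1/\sigma\lesssim1$, while a quantity $\lesssim\tau^{-1}$ is below any prescribed negative power of $P$ once $K$ is large. Orthogonal projection onto a subspace $\mV$ is denoted $\Pi_\mV$.

We use three standard facts.
\begin{itemize}
\item \emph{Bernstein's bound} \cite[\S2.7--2.8]{Ver18}. If $\xi$ is the centered average of $N$ iid variables with bounded subexponential norm, then
\begin{equation}\label{eq:bern}
\E e^{t\xi}\le e^{Ct^2/N}\qquad\text{for }|t|\le cN.
\end{equation}
\item \emph{Matrix Chernoff} \cite{Tro12}. If $\xi_j\in\R^m$ are iid, $|\xi_j|^2\le M$, and $\E\xi_j\xi_j^T\succeq\lambda I$, then $\frac1N\sum_{j\le N}\xi_j\xi_j^T\succeq\frac\lambda2I$ with probability at least $1-me^{-N\lambda/(8M)}$.
\item \emph{Change of measure.} If $\Q(E)\ge1/2$, the data processing inequality gives
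\begin{equation}\label{eq:com}
\Pp(E)\ge\tfrac14\exp\big[-2\,\mathrm{KL}(\Q\,\|\,\Pp)\big].
\end{equation}
\end{itemize}
We also need a variant of the sawtooth construction of \cite{Tel16}.

\begin{lemma}[Fractional Parts]\label{lem:frac}
Let $b\ge2$ and $n\ge1$ be integers, and let $0<\varsigma<1$. There is a ReLU network with $n$ hidden layers of width at most $2b$, whose weights and biases are bounded by a fixed power of $b^n/\varsigma$, that outputs $\{b^nt\}$ for every $t\in[0,1)$ with $\{b^nt\}\le1-\varsigma$.
\end{lemma}
\begin{proof}
Put $\varepsilon=\varsigma b^{-n}$. On $[0,1)$ the function
\[
t\mapsto bt_+-\sum_{j=1}^{b-1}\Big[\Big(\frac{bt-j}{\varepsilon}+1\Big)_+-\Big(\frac{bt-j}{\varepsilon}\Big)_+\Big]
\]
equals $\{bt\}$ unless $\{bt\}>1-\varepsilon$. Compose it with itself $n$ times. If $\{b^jt\}>1-\varepsilon$ for some $j\le n$, then $\{b^nt\}>1-\varsigma$.
\end{proof}

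\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper-pf}

We split the network after layer $L-D$. The first part produces a nearly low-dimensional copy of each input, perturbed by an independent noise variable. The second part converts this noise into a label.

\subsection{Encodings}

\begin{definition}
An \emph{encoding} of $X$ is a collection of affine maps $h_i:[0,\sigma]\to\R^N$ and $U_i:[0,\sigma]\to\R^{1+N_0}$, $i\le P$, with the following properties. We write $U_i=m_i\cdot(1,u_i)$.
\begin{enumerate}[label=(E\arabic*)]
\item We have $\frac12\le m_i\le2$, $|u_i|\le2$, and $|U_i'|\le4$. The first coordinate of $u_i(\sigma)-u_i(0)$ is at least $\sigma/2$. For all $i,j$,
\[
\tfrac12|x_i-x_j|\le|u_i(0)-u_j(0)|\le2|x_i-x_j|,\qquad|m_i(0)-m_j(0)|\le|x_i-x_j| .
\]
\item There are a vector $\ba$, a matrix $Q$, and subspaces $\mV,\mW\subseteq\R^N$, with $\dim\mV\le N_0+1$ and $\dim\mW\le C(N/L)\log P$, such that for all $i$ and $s$, omitting these arguments,
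\begin{equation}\label{eq:inv}
\begin{gathered}
\tau^4\lesssim|\ba|\lesssim\tau^4,\qquad|h-m\ba|\lesssim\tau^2,\qquad\|Q\|\lesssim\tau^{-2},\qquad|Qh-U|\lesssim\tau^{-1},\\
\dist(h,\mV)\lesssim\tau,\qquad\dist(h,\mW)\lesssim\tau^{-1}.
\end{gathered}
\end{equation}
\end{enumerate}
\end{definition}

The dominant direction $\ba$ keeps a typical neuron on one side of its kink. The input is stored at scale $\tau^2$, and everything else lives at scale $\tau$ or below.

\begin{proposition}\label{prop:enc}
There is $k\ge5$ such that the following holds for every $D$, every sufficiently large $K$, and all $\Delta$-separated inputs in the unit ball. There is a random encoding such that, as measures,
\begin{equation}\label{eq:dom}
\mathrm{Law}_{\mathrm{prior}}\big(h^{(L-D)}(x_i)\big)_{i\le P}\ \ge\ e^{-C(\Lambda+\log^5P)}\ \mathrm{Law}\big(h_i(s_i)\big)_{i\le P},
\end{equation}
where the $s_i$ are iid uniform on $[0,\sigma]$ and independent of the encoding.
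\end{proposition}
We prove this for the two regimes in \S\ref{sec:shaped} and \S\ref{sec:relu}. The rest of the argument is common to both.

\subsection{The Last Layers Imitate a Small Network}

\begin{lemma}\label{lem:sim}
Fix an encoding. Let $g$ be a ReLU network on $\R^{1+N_0}$ with no biases and with weights $\lesssim1$. Suppose its first $D-1$ hidden layers have width at most $w$ and its $D$th and last has width at most $S$, where $w,S\le N/4$. Let $F$ be the function computed by the last $D+1$ weight matrices in \eqref{eq:net}. With prior probability at least $\exp[-C\Lambda-Cw(w+S)\log P]$,
\[
|F(h_i(s))-g(U_i(s))|\lesssim\tau^{-1}\qquad\text{for all }i,s .
\]
\end{lemma}
\begin{proof}
Let $\omega$ be a row with law $\mN(0,I/N)$ or $\mN(0,I)$, let $|\omega_*|\le N^{-1/2}$, and let $\mathcal E$ be a subspace. Say that $\omega$ is \emph{pinned} to $\omega_*$ on $\mathcal E$ if $|\Pi_{\mathcal E}(\omega-\omega_*)|\le\tau^{-5}$ and $|\omega|\le N$. This has probability at least $P^{-C(1+\dim\mathcal E)}$, and it implies
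\begin{equation}\label{eq:pin}
|(\omega-\omega_*)\cdot h|\lesssim\tau^{-5}|h|+\dist(h,\mathcal E).
\end{equation}

Write $z^{(0)}=U$, $z^{(j)}=(M^{(j)}z^{(j-1)})_+$, and $g=M^{(D+1)}z^{(D)}$, so that $|z^{(j)}|\lesssim1$. We show by induction that, on a suitable event, \eqref{eq:inv} holds in layer $L-D+j$ with $z^{(j)}$ in place of $U$ and with new $\ba,Q,\mV,\mW$.

Assume this for $j-1$. Choose $\kappa\le1$ with $1/\kappa\lesssim1$ so that the rows of $\kappa\tau^2M^{(j)}Q$ have norm at most $N^{-1/2}$. For each of these rows reserve two neurons, and pin them on $\mV$ to that row and to its negative. If $t$ is the corresponding entry of $M^{(j)}z^{(j-1)}$, then by \eqref{eq:pin} their preactivations are $\pm\kappa\tau^2t$ up to an error $\lesssim\tau$. The identity
\[
t_+=\frac{\phi(t)+\phi(-t)}{4\gamma}+\frac{\phi(t)-\phi(-t)}{4\sqrt{1-\gamma^2}}
\]
gives a new $Q$ of norm $\lesssim\tau^{-2}$ that reads $z^{(j)}$ off the reserved neurons with error $\lesssim\tau^{-1}$.

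For the other rows, of which there are at least $N/2$, we require $|\omega|\le N$ and $|\omega\cdot\ba|\ge N^{-2}|\ba|$, with $\omega\cdot\ba>0$ for at least one of them. This has probability at least $1/2$. Since $|h-m\ba|\lesssim\tau^2$, the sign of $\omega\cdot h$ is that of $\omega\cdot\ba$ for all $i,s$. So the unreserved part of the new layer is $\sB h$ for a single matrix $\sB$, with $\|\sB\|\lesssim1$ and $|\sB\ba|\ge N^{-2}|\ba|$. Replace $\ba$ by $\sB\ba$, and replace $\mV,\mW$ by the spans of $\sB\mV,\sB\mW$ with the reserved coordinates. The reserved outputs are $\lesssim\tau^2$, so \eqref{eq:inv} holds in the new layer.

Finally, pin the readout to $M^{(D+1)}Q$ on $\mW$. Then \eqref{eq:pin} gives the conclusion. In the hidden layers we pinned $O(w+S)$ rows on spaces of dimension $O(w)$. The readout was pinned on a space of dimension $O((N/L)\log P+w+S)$. Multiplying the conditional probabilities completes the proof.
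\end{proof}

\subsection{A Small Network That Samples Labels}

The use of a rapid oscillation to produce a uniform variable goes back to Poincar\'e's method of arbitrary functions \cite{Eng92}. Sawtooth networks were used to transform noise distributions in \cite{BT18}.

\begin{lemma}\label{lem:sampler}
Let $\tilde p$ be $\alpha$-regular, let $R=\log^2P$, and let $P^{-1}\le\eta\le P^{-c}$. For every encoding of inputs in the support of $\mu$, there are probability densities $q_1,\dots,q_P$ and a bias-free ReLU network $g$, with $D$ hidden layers, weights $\lesssim1$, and widths $w\le CP^{2k/(D-1)}$ and $S\le CR\eta^{-d-1}$, such that:
\begin{enumerate}[label=(\roman*)]
\item $q_i\ge(1-R^2\eta^\alpha)\,\tilde p(\cdot|x_i)$ on $[-R,R]$, and $\big\|\sqrt{q_i}-\sqrt{\tilde p(\cdot|x_i)}\big\|_{L^2(\R)}\le R^2\eta^\alpha$.
\item If $F_i:[0,\sigma]\to\R$ is piecewise affine with $\lesssim1$ pieces and $|F_i-g\circ U_i|\lesssim\tau^{-1}$, then the law of $F_i(s_i)$ is within total variation distance $P^{-3}$ of $q_i$.
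\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Cells.} Let $M_1\ge1/\eta$ and $M_2\ge\sigma^{-2}$ be the smallest $(D-1)$st powers of integers obeying these bounds. Put $t=(u+o)/8\in(0,1)^{N_0}$, where $o\in[3,4]^{N_0}$. Along each path $s\mapsto u_i(s)$, the point $t$ moves by $O(\sigma)$. Hence, with probability $1-O(PM_1\sigma)>0$, a uniformly random $o$ gives $\{M_1t_j\}\le1-\sigma$ for every coordinate $j$ along every path. Fix such an $o$. The cell index
\[
\iota=\sum_{j=1}^{N_0}M_1^{j-1}\lfloor M_1t_j\rfloor
\]
is then constant along each path. By (E1) and (D1), at most $C\eta^{-d}$ cells are occupied, and inputs in the same cell are within $C\eta$ of each other.

\emph{Histograms.} Cover $[-2R,2R]$ by $O(R/\eta)$ consecutive bins of length $\eta$. In each occupied cell choose one input $x_*$, and let $m_*$ be its value of $m(0)$. Let $\chi_\iota$ vanish outside the bins and equal
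\[
\sqrt{\tilde p(y_b|x_*)}+C_1(R\eta)^\alpha
\]
on the bin with left endpoint $y_b$. Set $\pi_\iota=\chi_\iota^2/\|\chi_\iota\|_2^2$. For $x_i$ in this cell put $\nu=m_*/m_i(0)=1+O(\eta)$ and $q_i(y)=\nu\,\pi_\iota(\nu y)$.

If $C_1$ is large, H\"older continuity gives
\[
0\le\sqrt\nu\,\chi_\iota(\nu y)-\sqrt{\tilde p(y|x_i)}\le3C_1(R\eta)^\alpha
\]
on the support of $q_i$, which contains $[-R,R]$. Outside this support $\tilde p$ has mass $O(e^{-cR})$. So the difference has $L^2(\R)$ norm $O(R^{3/2}\eta^\alpha)$, and $\|\chi_\iota\|_2=1+O(R^{3/2}\eta^\alpha)$. This proves (i).

\emph{The network.} For each occupied cell and $r\in[0,1]$, let $\Gamma(2\iota+r)$ be the $r$-quantile of $\pi_\iota$ divided by $m_*$. Extend $\Gamma$ linearly between these intervals and by constants beyond them. It is continuous and piecewise linear, with at most $CR\eta^{-d-1}$ knots and slopes $\lesssim1$, so one hidden layer computes it.

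By Lemma \ref{lem:frac}, $D-1$ preceding layers of width $O(P^{2k/(D-1)})$ compute $t$, every $\{M_1t_j\}$, and $\{M_2t_1\}$, whenever these fractional parts are at most $1-\sigma$. The index $\iota$ is a linear function of these outputs. Carry $m$ through the layers and replace every bias $b$ by $bm$. By homogeneity we obtain a bias-free network with
\[
g(U)=g_0(U):=m\,\Gamma\big(2\iota+\{M_2t_1\}\big)
\]
along every path, except where $\{M_2t_1\}>1-\sigma$.

\emph{Proof of (ii).} Fix a path. Since $t_1$ is an affine function divided by $m$, its derivative is a constant divided by $m^2$. By (E1) this derivative is of order one, and is constant up to a factor $1+O(\sigma)$. So $M_2t_1(s_i)$ has a density that is constant up to such a factor, on an interval of length at least $c/\sigma$. Consequently $\{M_2t_1(s_i)\}$ is within total variation $O(\sigma)$ of uniform. The two incomplete periods at the ends, and the set where $\{M_2t_1\}>1-\sigma$, have probability $O(\sigma)$.

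We will use twice that the uniform laws on intervals $I,I'$ whose endpoints differ by at most $\varepsilon$ are within total variation $2\varepsilon/|I|$.

Split each complete period into the intervals corresponding to the bins. On each such interval $g_0$ is affine in $s$, because $m$ and $mt_1$ are. Its image has endpoints within $O(R\sigma)$ of those of the corresponding bin of $q_i$. In particular its slope is at least one, and the law of $g_0(U_i(s_i))$ is within $O(R\sigma/\eta)$ of $q_i$.

Now remove the exceptional set and subdivide the remaining intervals at the breakpoints of $F_i$. This leaves $\lesssim1$ intervals. Let $\varepsilon=\sup|F_i-g\circ U_i|$. An interval of length $l$ has probability $l/\sigma$, and its image under $g_0$ has length at least $l$. It therefore contributes at most $2\varepsilon/\sigma$ to the distance between the laws of $F_i$ and $g_0$. These contributions sum to $\lesssim\tau^{-1}$. Since $R\sigma/\eta\le RP^{-4}$, (ii) follows.
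\end{proof}

\subsection{Completion of the Proof}

Fix $\Delta$-separated inputs. Let $\tilde p$ be $\alpha$-regular with $p\le C\tilde p$, and choose $D,\eta$ so that $w,S\le N/4$. The map $F\circ h_i$ has at most $(N+1)^D\lesssim1$ affine pieces. Proposition \ref{prop:enc} and Lemmas \ref{lem:sim} and \ref{lem:sampler} therefore give, for almost every $Y$,
\begin{equation}\label{eq:mix}
Z_\infty(Y|X)\ge e^{-\mathcal C}\;\E_\omega\prod_{i=1}^Pr_i^\omega(y_i),\qquad\mathcal C=C\big(\Lambda+\log^5P+w(w+S)\log P\big).
\end{equation}
Here $\omega$ consists of the random encoding and of the last $D+1$ weight matrices, conditioned on the event in Lemma \ref{lem:sim}. The function $r_i^\omega$ is the density of the absolutely continuous part of a law within total variation $P^{-3}$ of $q_i=q_i^\omega$.

Fix $\omega$ and write $p_i=p(\cdot|x_i)$. The set $\{r_i^\omega<(1-1/P)q_i\}$ has $q_i$-measure at most $P^{-2}$, and $p_i\le Cq_i$ on $[-R,R]$. Hence with probability $1-O(1/P)$ over $Y$,
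\begin{equation}\label{eq:good}
\max_i|y_i|\le R\qquad\text{and}\qquad\prod_ir_i^\omega(y_i)\ge\tfrac14\prod_iq_i(y_i).
\end{equation}
By Fubini's theorem and Markov's inequality, an event that has probability $1-O(1/P)$ for each $\omega$ holds, with probability $1-O(1/P)$ over $Y$, for a set of $\omega$ of measure at least $1/2$.

\emph{Part (b).} Take $\tilde p=p$. On $[-R,R]$ we have $p_i\le2q_i$, so $(p_i-q_i)^2/q_i\le6(\sqrt{p_i}-\sqrt{q_i})^2$. By Lemma \ref{lem:sampler}(i), $q_i$ has mass $O(R^4\eta^{2\alpha})$ outside $[-R,R]$. Therefore
\[
\int_{-R}^R\frac{p_i^2}{q_i}=\int_{-R}^R\Big[\frac{(p_i-q_i)^2}{q_i}+2p_i-q_i\Big]\le1+CR^4\eta^{2\alpha}.
\]
By Markov's inequality, with probability $1-O(1/P)$ we have both \eqref{eq:good} and
\[
\prod_i\frac{p_i(y_i)}{q_i(y_i)}\le P\exp\big(CPR^4\eta^{2\alpha}\big).
\]
Substituting into \eqref{eq:mix} yields $P\mG\le\mathcal C+CPR^4\eta^{2\alpha}+\log(8P)$ with high probability. We may assume $\delta<1$. Choose $D$ so that $w\le P^{\delta/3}$, and take
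\[
\eta=\max\Big\{P^{-\frac1{2\alpha+d+1}},\ (N/\log^3P)^{-\frac1{d+1}}\Big\}.
\]
Then $S\le N/4$ and $\eta^{-d-1}\le P\eta^{2\alpha}$, which gives \eqref{eq:rate}.

\emph{Part (a).} Average $p$ in $x$ with respect to $\mu$ over a finite Lipschitz partition of unity of mesh $t$, and mollify in $y$ at scale $t$. The resulting conditional densities $p^t$ converge to $p$ in $L^1(\mu\times dy)$ as $t\to0$. Each $p^t$ and its gradient are $O(e^{-|y|/B})$. For $\kappa\in(0,1/2)$ put
\[
\tilde p=(1-\kappa)\,p^t+\kappa\,e^{-|y|/B}/(2B).
\]
Then $\tilde p$ is $1$-regular and $p/\tilde p\le2B^2/\kappa$. By the reverse Fatou lemma along an almost everywhere convergent subsequence, we can fix $t$ so that $\E\log(p/\tilde p)\le2\kappa$.

Take $\eta=P^{-1/(3d+3)}$ and choose $D$ so that $w\le P^{1/4}$. Then $\mathcal C=o(P)$. By \eqref{eq:mix}, \eqref{eq:good}, Lemma \ref{lem:sampler}(i), and the law of large numbers, $\mG\le3\kappa$ with high probability. Since $\kappa$ is arbitrary, the lower bound on $\mG$ in \S\ref{sec:opt} completes the proof. \hfill$\square$

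\section{Proof of Proposition \ref{prop:enc} in the Shaped Regime}\label{sec:shaped}

Choose $k\ge5$ so that $\sigma\le N^{-5}$. The encoding will be $h_i(s)=h^{(L-D)}(x_i+se_1)$, for weights conditioned on a suitable event.

\subsection{The Prior Perturbs the Inputs}

Let $H$ be the $N\times P$ matrix with columns $h^{(1)}(x_i)$, and let
\[
E_0=\big\{H^TH\succeq N^{-2}I,\ \ \|W^{(1)}\|\le3,\ \ \|W^{(2)}\|\le3\big\}.
\]
The next estimate uses localized test functions, in the manner of \cite{NW91}.

\begin{lemma}\label{lem:gram}
We have $\Pp(E_0)\to1$.
\end{lemma}
\begin{proof}
The norm bounds are standard. For $\mathbf c\in\R^P$ let $F(w,b)=\sum_ic_i|b+w\cdot x_i|$. Let $\chi$ be a smooth radial probability density supported in the unit ball of $\R^{N_0}$. We first show that
\begin{equation}\label{eq:NW}
\iint_{|b|\le2}F^2\,db\,\chi(w)\,dw\ge c\Delta^3|\mathbf c|^2 .
\end{equation}
Suppose $\zeta$ is smooth and compactly supported, with vanishing moments of orders $0,\dots,N_0$. Taylor expansion of the one-dimensional marginal of $\chi$ gives
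\[
\kappa_\zeta(z):=\int\zeta(w\cdot z)\chi(w)\,dw=O(|z|^{-N_0-2}).
\]
By separation, $\sum_{j\ne i}|\kappa_\zeta((x_i-x_j)/r)|\le C(r/\Delta)^{N_0+2}$. Fix such a $\zeta$ with support in $[-1,1]$ and $\zeta(0)=1$. Let $r$ be a small constant multiple of $\Delta$, and put $\Psi(w,b)=\sum_jc_j\zeta((b+w\cdot x_j)/r)$. Since $\partial_b^2F=2\sum_ic_i\delta(b+w\cdot x_i)$,
\begin{align*}
\iint F\,\partial_b^2\Psi\;db\,\chi\,dw&=2\sum_{i,j}c_ic_j\kappa_\zeta\Big(\frac{x_i-x_j}r\Big)\ge|\mathbf c|^2,\\
\iint(\partial_b^2\Psi)^2\,db\,\chi\,dw&=r^{-3}\sum_{i,j}c_ic_j\kappa_{\tilde\zeta}\Big(\frac{x_i-x_j}r\Big)\le Cr^{-3}|\mathbf c|^2 .
\end{align*}
Here $\tilde\zeta$ is the autocorrelation of $\zeta''$, whose moments up to order $N_0$ also vanish. Cauchy--Schwarz gives \eqref{eq:NW}.

Let $g_j$ be $\sqrt N$ times the $j$th row of $W^{(1)}$, and set
\[
\xi_j=\mathbf 1_{\{|g_j|\le3\}}\Big(\big(|g_j\cdot(1,x_i)|\big)_{i\le P},\ g_j\Big).
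\]
By parity, $\E\xi_j\xi_j^T$ is block diagonal, so by \eqref{eq:NW} it is at least $c\Delta^3I$. Moreover $|\xi_j|^2\le CP$ and $N\Delta^3/P\ge P^{1/d}/\log^3P$. The matrix Chernoff bound gives $\frac1N\sum_j\xi_j\xi_j^T\succeq c\Delta^3I$ with high probability. Evaluate this form at the vector $\big(\gamma\mathbf c,\sqrt{1-\gamma^2}\sum_ic_i(1,x_i)\big)$. We obtain $|H\mathbf c|^2\ge c\gamma^2\Delta^3|\mathbf c|^2\ge N^{-2}|\mathbf c|^2$.
\end{proof}

\begin{lemma}\label{lem:jitter}
For every event $E\subseteq E_0$, every $s\in[0,\sigma]^P$, and every Borel set $\mathcal A$,
\[
\Pp\Big(\big(h^{(L-D)}(x_i)\big)_i\in\mathcal A\Big)\ge\tfrac12\,\Pp\Big(E,\ \big(h^{(L-D)}(x_i+s_ie_1)\big)_i\in\mathcal A\Big).
\]
\end{lemma}
\begin{proof}
Condition on a value of $W^{(1)}$ compatible with $E_0$. Let $H_s$ have columns $h^{(1)}(x_i+s_ie_1)$, and put $T=I+(H_s-H)H^\dagger$. Then $TH=H_s$ and $\|T-I\|\le5N\sqrt P\,\sigma\le N^{-3}$. After $W^{(2)}$ is replaced by $W^{(2)}T$, the representation of $x_i$ in every later layer is the original representation of $x_i+s_ie_1$. This invertible change of variables has Jacobian $|\det T|^N=1+O(1/N)$. On $\{\|W^{(2)}\|\le3\}$ it changes the Gaussian density by a factor $1+O(1/N)$.
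\end{proof}

We average Lemma \ref{lem:jitter} over $s$. To prove \eqref{eq:dom}, it then suffices to find $E\subseteq E_0$ with $\Pp(E)\ge e^{-C(\Lambda+\log^5P)}$ on which the maps $h_i$ are part of an encoding.

\subsection{Tilting the Prior}

Let $\mX$ consist of the points $0,e_1,\dots,e_{N_0}$, the inputs $x_i$, and the points $x_i+\sigma e_1$. For a small constant $c_0\le1/8$ put
\[
\ell_1=\big\lfloor\min\{c_0L,\ N/\log^3P\}\big\rfloor,\qquad\ell_*=2+2\ell_1 .
\]
Let $a_\ell=\ell_1^{-1}\log\tau$ for $2\le\ell<\ell_*$, and let $a_\ell=0$ otherwise. Since $L\ge\log P$, the $a_\ell$ are bounded. Set $\theta_\ell=\exp(-\sum_{j<\ell}a_j)$, so that $\theta_{2+\ell_1}=\tau^{-1}$ and $\theta_{\ell_*}=\tau^{-2}$. Define
\[
\bq_\ell=h^{(\ell)}(0)/|h^{(\ell)}(0)|,\qquad\mH_\ell=\mathrm{span}\big\{h^{(\ell)}(0),h^{(\ell)}(e_1),\dots,h^{(\ell)}(e_{N_0})\big\}.
\]
Let $T_\ell$ act as $e^{2a_\ell}$ on $\bq_\ell$, as $e^{a_\ell}$ on $\mH_\ell\cap\bq_\ell^\perp$, and as the identity on $\mH_\ell^\perp$. Under the tilted law $\Q$, we generate $W^{(\ell+1)}=G^{(\ell+1)}T_\ell$, where the $G^{(\ell)}$ are independent matrices with the prior law. The first two layers are not tilted, so $\Q(E_0)\to1$. By the chain rule,
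\[
\mathrm{KL}(\Q\,\|\,\Pp)\le\frac N2\sum_\ell\Big[e^{4a_\ell}-1-4a_\ell+N_0\big(e^{2a_\ell}-1-2a_\ell\big)\Big]\le\frac{CN\log^2P}{\ell_1}\le C(\Lambda+\log^5P).
\]
By \eqref{eq:com}, it remains to show that we obtain an encoding with $\Q$-probability tending to one. All probabilities in the rest of this section refer to $\Q$.

\subsection{The Tilted Layers Preserve the Geometry of the Inputs}

Write
\[
h^{(\ell)}(x)=n_\ell(x)\big(\bq_\ell+\theta_\ell v_\ell(x)\big),\qquad v_\ell(x)\perp\bq_\ell .
\]
Then $n_0=1$, $v_0(x)=(0,x)$, and $v_\ell(0)=0$. For distinct $x,x'\in\mX$ let $\partial F=(F(x)-F(x'))/|x-x'|$, and put $\varepsilon_0=1/(100N_0)$.

\begin{lemma}\label{lem:geom}
If $c_0$ is small, then with high probability the following holds for all $\ell\le\ell_*$. We have $n_\ell>0$ on $\mX$ and, for all pairs in $\mX$ and all $j\le N_0$,
\begin{equation}\label{eq:four}
\begin{gathered}
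|\partial v_\ell|^2\le1+\varepsilon_0,\qquad\big|\ip{\partial v_\ell}{v_\ell(e_j)}-\ip{\partial v_0}{v_0(e_j)}\big|\le\varepsilon_0,\\
|\partial\log n_\ell|\le\varepsilon_0,\qquad\big|\log\big(\theta_\ell^2n_\ell(0)\big)\big|\le\varepsilon_0 .
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
The constants in this proof depend only on $N_0$. Condition on the first $\ell$ layers, and suppose the conclusion holds up to layer $\ell$. Abbreviate $\theta=\theta_{\ell+1}$, $\bq=\bq_\ell$, and $\Phi(y)=\phi(G^{(\ell+1)}y)$. Let
\[
\tilde v=\Pi_{\mH_\ell}v_\ell+e^{-a_\ell}\,\Pi_{\mH_\ell^\perp}v_\ell .
\]
Then $T_\ell h^{(\ell)}=e^{2a_\ell}n_\ell(\bq+\theta\tilde v)$. Because $v_\ell(e_j)\in\mH_\ell$,
\begin{equation}\label{eq:tilde}
|\partial\tilde v|\le|\partial v_\ell|,\qquad\ip{\partial\tilde v}{\tilde v(e_j)}=\ip{\partial v_\ell}{v_\ell(e_j)} .
\end{equation}
Put $z=\Phi(\bq)$, $w(x)=\theta^{-1}[\Phi(\bq+\theta\tilde v(x))-z]$, and $b(x)=\ip z{w(x)}/|z|^2$. Homogeneity of $\phi$ gives
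\[
n_{\ell+1}=e^{2a_\ell}n_\ell\,|z|\,(1+\theta b),\qquad v_{\ell+1}=\frac{w-bz}{|z|(1+\theta b)},
\]
and hence
\begin{align*}
\partial v_{\ell+1}&=\frac{\partial w-(\partial b)z}{|z|(1+\theta b(x))}-\frac{\theta\,\partial b}{1+\theta b(x)}\,v_{\ell+1}(x'),\\
\partial\log n_{\ell+1}-\partial\log n_\ell&=\int_0^1\frac{\theta\,\partial b}{1+\theta b(x')+t\theta|x-x'|\,\partial b}\,dt .
\end{align*}

Let $\Sigma'$ be the Gram matrix of $z,w(x'),\partial w,w(e_1),\dots,w(e_{N_0})$. Let $\Sigma$ be that of $\bq,\tilde v(x'),\partial\tilde v,\tilde v(e_1),\dots,\tilde v(e_{N_0})$, whose entries are bounded. The formulas above express
\[
|\partial v_{\ell+1}|^2,\qquad\ip{\partial v_{\ell+1}}{v_{\ell+1}(e_j)},\qquad\partial\log\frac{n_{\ell+1}}{n_\ell},\qquad\log\frac{\theta_{\ell+1}^2n_{\ell+1}(0)}{\theta_\ell^2n_\ell(0)}
\]
as functions of $\Sigma'$. These functions have bounded first and second derivatives in a neighborhood of $\Sigma$ of fixed size, uniformly in $\theta\le1$ and in the pair. At $\Sigma$ they take the values $|\partial\tilde v|^2$, $\ip{\partial\tilde v}{\tilde v(e_j)}$, $0$, and $0$.

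Each vector defining $\Sigma'$ is a multiple of a difference $\Phi(y_1)-\Phi(y_2)$, and its counterpart in $\Sigma$ is the same multiple of $y_1-y_2$. The inner product $\ip{\Phi(y_1)-\Phi(y_2)}{\Phi(y_3)-\Phi(y_4)}$ is an average of $N$ iid terms. Each term is bounded in absolute value by $2|g\cdot(y_1-y_2)|\,|g\cdot(y_3-y_4)|$, where $g$ is standard Gaussian. The cross terms between the linear and the absolute value parts of $\phi$ are odd in $g$. So the mean differs from $\ip{y_1-y_2}{y_3-y_4}$ by at most $2\gamma^2|y_1-y_2|\,|y_3-y_4|$. Therefore
\[
\Sigma'=\Sigma+O(\gamma^2)+\xi,
\]
where the entries of $\xi$ satisfy \eqref{eq:bern}. In particular $\|\xi\|\le N^{-1/2}\log P$, except with probability $Ce^{-c\log^2P}$.

Outside this exceptional event $n_{\ell+1}>0$. By Taylor's theorem and \eqref{eq:tilde}, each of the four quantities in \eqref{eq:four} then changes by a linear form in $\xi$ with bounded, predictable coefficients, plus $O(\gamma^2+N^{-1}\log^2P)$. For the first quantity this is an upper bound on the change, which is all we need.

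Stop at the first failure of the conclusion. Over at most $\ell_*$ layers the error terms sum to $O(c_0\psi^2)+o(1)$, which is below $\varepsilon_0/2$ if $c_0$ is small. The linear forms sum to a martingale. By \eqref{eq:bern} and the maximal inequality, its absolute value ever exceeds $\varepsilon_0/2$ with probability at most $2e^{-cN/\ell_*}\le2e^{-c\log^3P}$. A union bound over the polynomially many pairs and layers finishes the proof.
\end{proof}

\subsection{The Network Becomes Linear and Loses Rank}

Call a layer \emph{linear} if its preactivations have the same signs at all points of $\mX$. A Gaussian hyperplane separates two vectors with probability equal to their angle divided by $\pi$. So, while \eqref{eq:four} holds, a neuron in layer $\ell+1$ separates $x$ from $x'$ with conditional probability at most $\theta_{\ell+1}|x-x'|$. Union bounds give two conclusions, each with high probability.
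\begin{itemize}
\item No neuron in layers up to $\ell_*$ separates any $x_i$ from $x_i+\sigma e_1$. By induction on the layer, $s\mapsto h^{(\ell_*)}(x_i+se_1)$ is affine on $[0,\sigma]$.
\item The layers $\ell$ with $2+\ell_1<\ell\le\ell_*$ are linear, since $\theta_\ell\le\tau^{-1}$ there.
\end{itemize}

Put $\sB_\ell=\mathrm{diag}\big(\phi'(G^{(\ell)}\bq_{\ell-1})\big)\,G^{(\ell)}$. A linear layer acts on $\mX$ as $\sB_\ell T_{\ell-1}$. Since $\phi'(t)^2+\phi'(-t)^2=2$, the rows of $\sB_\ell$ are, given the earlier layers, iid with second moment matrix $I/N$.

In a linear layer $\mH_\ell=\sB_\ell\mH_{\ell-1}$, and $T_{\ell-1}$ is the identity on $\mH_{\ell-1}^\perp$. Hence
\[
\dist\big(h^{(\ell)}(x),\mH_\ell\big)\le\big|\sB_\ell\,\Pi_{\mH_{\ell-1}^\perp}h^{(\ell-1)}(x)\big| .
\]
Starting from layer $2+\ell_1$, the square of this distance is therefore a supermartingale, if we set it to zero from the first nonlinear layer on. By \eqref{eq:four} the distance starts at $O(\tau)$. Markov's inequality gives, with high probability,
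\begin{equation}\label{eq:junk}
\dist\big(h^{(\ell_*)}(x),\mH_{\ell_*}\big)\le P\tau\qquad\text{for all }x\in\mX .
\end{equation}

We turn to the untilted layers $\ell_*<\ell\le L-D$, of which there are at least $L/2$. Write $J_\ell=\sB_\ell\cdots\sB_{\ell_*+1}$ and $J=J_{L-D}$, and drop the index $\ell_*$ from $\mH,\bq,n,v$. Part (iii) below is a one-sided form of the heuristic in \cite{HZ23}, based on \cite{HP21}, that a deep product has rank about $N/L$.

\begin{lemma}\label{lem:J}
With high probability:
\begin{enumerate}[label=(\roman*)]
\item $\|J_\ell\|\le N$ for all these $\ell$.
\item $|J_\ell y|\ge N^{-N_0-1}|y|$ for all these $\ell$ and all $y\in\mH$.
\item At most $C(N/L)\log P$ singular values of $J$ exceed $\tau^{-5}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The squared Frobenius norm of $J_\ell$ is a nonnegative martingale with mean $N$.

(ii) Let $V_\ell$ be the Gram determinant of the image under $J_\ell$ of an orthonormal basis of $\mH$. Given the past, $V_{\ell+1}/V_\ell=\det(I+\xi)$, where $\xi$ has size at most $N_0+1$ and entries satisfying \eqref{eq:bern}. On $\{\|\xi\|\le1/2\}$ we have $\det(I+\xi)^{-1}=1-\mathrm{Tr}\,\xi+O(\|\xi\|^2)$. The complement has probability at most $Ce^{-cN}$. Since $\phi'\ge1/2$, the matrix $I+\xi$ dominates one quarter of a normalized Wishart matrix, so $\E\det(I+\xi)^{-2}\le C$. It follows that $\E\det(I+\xi)^{-1}\le1+C/N$. As $L\le N$, the maximal inequality gives $\min_\ell V_\ell\ge1/N$ with probability $1-O(1/N)$. Together with (i), this proves (ii).

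(iii) An $r\times r$ matrix whose rows are iid with second moment matrix $M$ has expected squared determinant $r!\det M$. By the Cauchy--Binet formula, each layer therefore multiplies the expected Gram determinant of $r$ vectors by $\prod_{j<r}(1-j/N)\le e^{-r(r-1)/(2N)}$. Let $\lambda_r$ be the $r$th largest eigenvalue of $J^TJ$. The sum of the principal $r\times r$ minors of $J^TJ$ is at least $\lambda_r^r$, so
\[
\E\lambda_r^r\le N^re^{-Lr(r-1)/(4N)} .
\]
With probability at least $1-1/N$ we obtain $\lambda_r\le N^2e^{-L(r-1)/(4N)}$. This is at most $\tau^{-10}$ for $r=\lceil C(N/L)\log P\rceil$. If this $r$ exceeds $N$, there is nothing to prove.
\end{proof}

As long as the untilted layers have been linear, $h^{(\ell)}(x)$ is a positive multiple of $J_\ell\bq+\tau^{-2}J_\ell v(x)$. While (i) and (ii) hold, its angle with $h^{(\ell)}(0)$ is $\lesssim\tau^{-2}$. So with high probability all these layers are linear, and
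\[
h_i(s)=J\,h^{(\ell_*)}(x_i+se_1)
\]
is affine in $s$. Define $U_i(s)=\Xi\,h^{(\ell_*)}(x_i+se_1)$, where
\[
\Xi h=\big(\tau^{-4}\ip h\bq,\ \tau^{-2}\ip h{v(e_1)},\ \dots,\ \tau^{-2}\ip h{v(e_{N_0})}\big).
\]
At a point $x\in\mX$ this gives $m=\tau^{-4}n(x)$ and $u(x)=(\ip{v(x)}{v(e_j)})_j$. By \eqref{eq:four}, on $\mX$ we have $u(0)=0$ and
\[
|\log m|\le3\varepsilon_0,\qquad|\partial\log m|\le\varepsilon_0,\qquad|u(x)-u(x')-(x-x')|\le|x-x'|/100 .
\]
Inside a segment, $m$ and $u$ are convex combinations of their values at the endpoints. This proves (E1).

For (E2) take
\[
\ba=\tau^4J\bq,\qquad\mV=J\mH,\qquad Q=\Xi\,(J|_\mH)^{-1}\,\Pi_\mV,
\]
and let $\mW$ be spanned by the left singular vectors of $J$ with singular values above $\tau^{-5}$. The map $\Xi$ vanishes on $\mH^\perp$ and has norm $O(\tau^{-2})$. Also $h^{(\ell_*)}=m\tau^4\bq+O(\tau^2)$. So \eqref{eq:junk} and Lemma \ref{lem:J} give \eqref{eq:inv} at the endpoints of the segments, and convexity gives it in between. \hfill$\square$

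\section{Proof of Proposition \ref{prop:enc} in the ReLU Regime}\label{sec:relu}

Here $\Lambda\asymp N\log P$. We can therefore afford to switch off all unwanted neurons, as is done for discrete weights in \cite{BHN24,HHV24}. The new difficulty is that $N$ may be smaller than $P$, so Lemma \ref{lem:jitter} is unavailable. We replace it by a table of about $P^{1+\epsilon/2}$ weights that keep their prior law. The table is addressed by two-level hashing \cite{FKS84} and by gates of the kind used for memorization in \cite{YSJ19}. We may assume $\epsilon\le1$, and we use the equivalent normalization $\phi(t)=t_+$ with hidden weights $\mN(0,2/N)$.

\medskip\noindent\emph{Groups.} A random choice gives a unit vector $w$ for which the numbers $t_i=t(x_i)$, where $t(x)=(2+w\cdot x)/4$, are $4\Delta_1$-separated, with $\Delta_1=\Delta P^{-3}$. Cut $[0,1]$ at midpoints between consecutive $t_i$ into at most $n=\lceil\sqrt P\rceil$ intervals, each containing a group of at most $n$ points.

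Let $\Upsilon(t)=\sum_a(t-c_a)_+$, where the $c_a$ are the centers of the intervals. Let $\Upsilon_a$ be the affine function that agrees with $\Upsilon$ at the endpoints of the $a$th interval. The concave function $\Upsilon_a-\Upsilon$ takes values in $[\Delta_1,1]$ on group $a$, and is at most $-\Delta_1$ on every other group.

\medskip\noindent\emph{Addresses.} Put $n'=\lceil P^{(1+\epsilon)/2}\rceil$ and $b=\lceil P^{\epsilon/4}\rceil$, and fix $D_0\ge2$ with $M=b^{D_0}\ge1/\Delta_1$. For $j\le\lceil4/\epsilon\rceil$ let $r_j(t)=\{M\nu_jt\}$, where the $\nu_j$ are independent and uniform on $[0,1]$. For $i\ne i'$ we have
\[
\mathbb P\big(|r_j(t_i)-r_j(t_{i'})|\le2/n'\big)\le8/n',\qquad\mathbb P\big(r_j(t_i)>1-P^{-2}\big)\le2P^{-2}.
\]
Since $(8n/n')^{4/\epsilon}=O(P^{-2})$, we can fix the $\nu_j$ so that two things hold. All $r_j(t_i)$ are at most $1-P^{-2}$. For each $i$ there is a $j$ such that $r_j(t_i)$ is farther than $2/n'$ from the values of $r_j$ on the rest of its group.

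Call the functions $(r_j(t)-l/n')_+$, for $-1\le l\le n'+1$, the \emph{address units}. Their second differences in $l$ are hat functions. So for each $i$, some combination of address units with coefficient norm $O(n')$ equals one at $x_i$ and zero on the rest of its group.

\medskip\noindent\emph{The template.} We describe a network with $L-D$ hidden layers. Every layer carries the constant $1$ and the coordinates of $2+x$. The first $D_0$ layers also compute the $r_j(t)$, by Lemma \ref{lem:frac}, and $\Upsilon(t)$, which is kept as a single unit from layer $2$ to layer $D_0+1$. Layer $D_0+1$ contains the address units. Layer $D_0+2$ contains the \emph{gates} $(\Upsilon_a(t)-\Upsilon(t))_+$. Layer $D_0+3$ contains only the carried units, with $\Delta/8$ times the sum of the gates added to the first coordinate of $2+x$. The remaining layers copy it.

The weights from address units to gates vanish in the template, and we call them \emph{free}. All other weights between template units, including the zero ones, are \emph{prescribed}. There are $O(n'b)\le N$ prescribed weights.

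Using homogeneity, we rescale each unit by a positive factor and adjust the weights accordingly. In the first $D_0+3$ layers choose the factors successively, so that each weight matrix has Frobenius norm at most one and, on all inputs, the constant unit is at least $N$ times the norm of the rest of its layer. Then shrink the address units further, until free weights of norm at most two change the preactivation of a gate by at most $\Delta_1/4$ in unscaled terms. All these factors lie in $[P^{-C_0},1]$, with $C_0$ independent of $k$ and $K$.

At least $\frac12\log P$ layers remain. In them let the factors grow geometrically, reaching $\tau^4$ for the constant unit and $\tau^2$ for the others. This uses bounded weights and keeps the constant unit dominant.

\medskip\noindent\emph{The event.} Let $E$ be the intersection of the following independent events, where $K'$ is a large constant chosen after $K$.
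\begin{itemize}
\item Every prescribed weight is within $P^{-K'}$ of its template value.
\item The free weights of each gate have norm at most one.
\item Every neuron outside the template has an incoming row of norm at most three, with weight at most $-N^{-1/2}$ on the constant unit. In the first layer we require instead that its preactivation be negative on the unit ball.
\end{itemize}
The template weights have total squared norm $O(L)$, so the first event has probability at least $e^{-CN(L+\log P)}$. The second has probability tending to one, because $n'=o(N)$. The third holds with probability at least $c$ for each neuron. Hence $\Pp(E)\ge e^{-CN\log P}\ge e^{-C\Lambda}$.

On $E$, induction over the layers shows that all neurons outside the template vanish at every $x_i$, and that the only open gate at $x_i$ is that of its own group. Errors in prescribed weights are magnified by at most a fixed power of $P$. They are therefore as small as we wish when $K'$ is large.

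\medskip\noindent\emph{The noise.} On $E$, the matrix of actual address values on each group is a negligible perturbation of the template matrix. It therefore has a right inverse of norm at most $P^{C_0+2}$, which depends only on layers before the gates. Given $s\in[0,\sigma]^P$, use these inverses to translate the free weights so that, for every $i$, the open gate at $x_i$ increases by exactly $8s_i/\Delta$ in unscaled terms.

If $k$ is large, this translation has norm at most $N^{-3}$. It changes the Gaussian density on $E$ by a factor $1+o(1)$, and it does not switch any neuron on or off. Thus the translated network sends $x_i$ to a vector $h_i(s_i)$ in layer $L-D$ that is affine in $s_i$ and does not depend on the other coordinates of $s$. Averaging over $s$ gives \eqref{eq:dom}.

Finally, $h_i=(\tau^4m_i,\ \tau^2m_i(2+u_i),\ 0,\dots,0)$, where
\[
m_i(s)\,\big(1,u_i(s)\big)=\big(1,\ x_i+(s+o_i)e_1\big)+O(\sigma^2)\qquad\text{for some }o_i\in[0,\Delta/4].
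\]
This gives (E1). Property (E2) holds with $\ba=(\tau^4,0,\dots,0)$, with $\mV=\mW$ the span of the first $N_0+1$ coordinates, and with $Q$ the linear map recovering $U_i$ from $h_i$. \hfill$\square$

\section{Proof of Theorem \ref{thm:lower}}

Let $r=P^{-2/d}\log P$. By (D1), the support of $\mu$ can be partitioned into at most $BP^2/\log^dP$ sets of diameter at most $2r$. The probability that $P$ samples occupy distinct sets is largest when the sets are equally likely, and even then it tends to zero. So with high probability the closest pair of inputs $x,x'$ satisfies $|x-x'|\le2r$.

Condition on such an $X$. Let $\mathcal A\subseteq\R^P$ be the set of label vectors whose entries at $x$ and $x'$ differ by at least $1/\log P$. Since $p$ is bounded, $Y\in\mathcal A$ with high probability.

Under the prior, let $\zeta_\ell=|h^{(\ell)}(x)-h^{(\ell)}(x')|^2/|x-x'|^2$. Given the past, and if $\zeta_\ell>0$, the ratio $\zeta_{\ell+1}/\zeta_\ell$ is an average of $N$ iid nonnegative terms. Each is at most twice a squared standard Gaussian. Each has mean at most one, because the cross term between the two parts of $\phi$ is odd. Using $u^j\le e^{j(u-1)}$ and \eqref{eq:bern}, we obtain
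\[
\E_{\mathrm{prior}}\,\zeta_L^{\,j}\le e^{CLj^2/N}\qquad\text{for }0<j\le cN .
\]
Since $L\ge\log P$, we may take $j$ to be a small multiple of $(N/L)\log P$. Markov's inequality then gives $\Pp(\zeta_L\ge P^{\delta/4})\le e^{-c\Lambda}$.

Now $f(x)-f(x')$ has the law of $g\,\zeta_L^{1/2}\,|x-x'|$, where $g$ is an independent standard Gaussian. If $f(X)\in\mathcal A$, then either $\zeta_L\ge P^{\delta/4}$ or $|g|\ge P^{2/d-\delta/4}$. Hence
\[
\Pp\big(f(X)\in\mathcal A\big)\le e^{-2t},\qquad t=c\min\{\Lambda,\ P^{4/d-\delta}\}\to\infty .
\]
Therefore
\[
\mathbb P\big(Y\in\mathcal A,\ P\mG\le t\ \big|\ X\big)\le e^t\int_{\mathcal A}Z_\infty(Y|X)\,dY\le e^{-t},
\]
and $P\mG>t$ with high probability. \hfill$\square$

\section{Proof of Theorem \ref{thm:post}}\label{sec:post-pf}

The passage from evidence to average predictive error follows \cite{Bar98,Wal04}. Let $Z_n$ be the evidence of the first $n$ examples, with $Z_0=1$. Disintegrating the prior law of the first $n+1$ outputs and taking absolutely continuous parts gives
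\[
Z_{n+1}=Z_n\,\hat p_n(y_{n+1}|x_{n+1})\qquad\text{almost surely.}
\]
Given the first $n$ examples, the expectation of $\sqrt{\hat p_n(y_{n+1}|x_{n+1})/p(y_{n+1}|x_{n+1})}$ is $1-\rho_n\le e^{-\rho_n}$. Hence
\[
\E\exp\Big[\sum_{n<P}\rho_n-\tfrac12P\mG\Big]\le1 .
\]
So with probability at least $1-1/P$ we have $\frac1P\sum_{n<P}\rho_n\le\frac12\mG+P^{-1}\log P$. Theorem \ref{thm:upper} now gives (a).

If $\mG<\infty$, then every $Z_n$ is positive, and every posterior is supported on interpolants. At each input, the squared total variation distance is at most twice the squared Hellinger distance. The clipped means differ by at most $2B$ times the total variation distance. This gives (b).

For (c), assume $|\varphi|\le1$ and fix $t>0$. On the event $\{\mG\le t^2/4\}$, the joint law of $(X,Y,f)$ is at most $e^{Pt^2/4}$ times the law under which $f$ is drawn from the prior independently of $X$ and $Y=f(X)$. Under the latter law, Hoeffding's inequality shows that
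\[
\Big|\frac1P\sum_i\varphi(x_i,y_i)-\int\varphi(x,f(x))\,\mu(dx)\Big|>t
\]
has probability at most $2e^{-Pt^2/2}$. Under the true law this event therefore has probability at most $2e^{-Pt^2/4}+\mathbb P(\mG>t^2/4)$, which tends to zero. The law of large numbers completes the proof. \hfill$\square$

\begin{thebibliography}{HHLS23}

\bibitem[Bar98]{Bar98} A. Barron. Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. \emph{Bayesian Statistics 6}, 1998.

\bibitem[BFR23]{BFR23} B. Bilodeau, D. Foster, and D. Roy. Minimax rates for conditional density estimation via empirical entropy. \emph{Annals of Statistics}, 2023.

\bibitem[BHN+24]{BHN24} G. Buzaglo, I. Harel, M. Shpigel Nacson, A. Brutzkus, N. Srebro, and D. Soudry. How uniform random weights induce non-uniform bias: typical interpolating neural networks generalize with narrow teachers. \emph{ICML}, 2024.

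\bibitem[BLLT20]{BLLT20} P. Bartlett, P. Long, G. Lugosi, and A. Tsigler. Benign overfitting in linear regression. \emph{PNAS}, 2020.

\bibitem[BRT19]{BRT19} M. Belkin, A. Rakhlin, and A. Tsybakov. Does data interpolation contradict statistical optimality? \emph{AISTATS}, 2019.

\bibitem[BT18]{BT18} B. Bailey and M. Telgarsky. Size-noise tradeoffs in generative networks. \emph{NeurIPS}, 2018.

\bibitem[CE24]{CE24} I. Castillo and P. Egels. Posterior and variational inference for deep neural networks with heavy-tailed weights. arXiv:2406.03369, 2024.

\bibitem[CKZ23]{CKZ23} H. Cui, F. Krzakala, and L. Zdeborov\'a. Bayes-optimal learning of deep random networks of extensive-width. \emph{ICML}, 2023.

\bibitem[Efr07]{Efr07} S. Efromovich. Conditional density estimation in a regression setting. \emph{Annals of Statistics}, 2007.

\bibitem[Eng92]{Eng92} E. Engel. \emph{A Road to Randomness in Physical Systems}. Springer, 1992.

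\bibitem[FKS84]{FKS84} M. Fredman, J. Koml\'os, and E. Szemer\'edi. Storing a sparse table with $O(1)$ worst case access time. \emph{Journal of the ACM}, 1984.

\bibitem[HHLS23]{HHLS23} M. Haas, D. Holzm\"uller, U. von Luxburg, and I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. \emph{NeurIPS}, 2023.

\bibitem[HHV+24]{HHV24} I. Harel, W. Hoza, G. Vardi, I. Evron, N. Srebro, and D. Soudry. Provable tempered overfitting of minimal nets and typical nets. \emph{NeurIPS}, 2024.

\bibitem[HJ26]{HJ26} B. Hanin and T. Jiang. Bayesian inference with shaped deep non-linear MLPs. arXiv:2605.30860, 2026.

\bibitem[HN20]{HN20} B. Hanin and M. Nica. Products of many large random matrices and gradients in deep neural networks. \emph{Communications in Mathematical Physics}, 2020.

\bibitem[HP21]{HP21} B. Hanin and G. Paouris. Non-asymptotic results for singular values of Gaussian matrix products. \emph{Geometric and Functional Analysis}, 2021.

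\bibitem[HZ23]{HZ23} B. Hanin and A. Zlokapa. Bayesian interpolation with deep linear networks. \emph{PNAS}, 2023. arXiv:2212.14457.

\bibitem[HZ24]{HZ24} B. Hanin and A. Zlokapa. Bayesian inference with deep weakly nonlinear networks. arXiv:2405.16630, 2024.

\bibitem[KK24]{KK24} I. Kong and Y. Kim. Posterior concentrations of fully-connected Bayesian neural networks with general priors on the weights. arXiv:2403.14225, 2024.

\bibitem[LNR22]{LNR22} M. Li, M. Nica, and D. Roy. The neural covariance SDE: shaped infinite depth-and-width networks at initialization. \emph{NeurIPS}, 2022.

\bibitem[LS21]{LS21} Q. Li and H. Sompolinsky. Statistical mechanics of deep linear neural networks: the backpropagating kernel renormalization. \emph{Physical Review X}, 2021.

\bibitem[MW26]{MW26} S. Madhow and Y.-X. Wang. ``Deep lifts'': neural networks can generalize even with the dumbest optimizer. arXiv:2610.23009, 2026.

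\bibitem[NB20]{NB20} P. Nakkiran and Y. Bansal. Distributional generalization: a new kind of generalization. arXiv:2009.08092, 2020.

\bibitem[NW91]{NW91} F. Narcowich and J. Ward. Norms of inverses and condition numbers for matrices associated with scattered data. \emph{Journal of Approximation Theory}, 1991.

\bibitem[RZ19]{RZ19} A. Rakhlin and X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. \emph{COLT}, 2019.

\bibitem[Tel16]{Tel16} M. Telgarsky. Benefits of depth in neural networks. \emph{COLT}, 2016.

\bibitem[Tro12]{Tro12} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 2012.

\bibitem[Ver18]{Ver18} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Wal04]{Wal04} S. Walker. New approaches to Bayesian consistency. \emph{Annals of Statistics}, 2004.

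\bibitem[YSJ19]{YSJ19} C. Yun, S. Sra, and A. Jadbabaie. Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. \emph{NeurIPS}, 2019.

\end{thebibliography}
\end{document}
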